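\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ac}{\mathsf{ac}}
\newcommand{\kc}{\mathsf{kc}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Convex Corrected Risk Estimator with Optimal Rates\\
for Learning with Augmented Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning with augmented classes (LAC), a learner receives $n_l$ labeled
examples from $K$ known classes and $n_u$ unlabeled examples from a testing
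distribution in which those classes have total mass $\theta$. Existing
estimation error bounds are linear in $K$ and decay as the inverse square root
of the sample sizes. We give a convex correction of the unbiased risk estimator
whose error over a kernel ball does not depend on $K$, for every convex loss in
the one-versus-rest formulation. For strongly convex losses the rate also
improves. With $\tau=\theta/n_l+1/n_u$, it is $O(d\tau)$ for kernels of rank $d$,
and $\tau$ up to logarithms for the Gaussian kernel on a bounded domain. The
model may be misspecified. For the square loss we prove matching minimax lower
bounds. For the logistic loss we prove that every $1/n$ rate has a constant
exponential in the norm bound, even for improper learners, in contrast with
supervised learning.
\end{abstract}

\section{Introduction}

A deployed classifier often meets classes that were absent from its labeled
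training set. Learning with augmented classes (LAC)~\cite{da} asks for a
predictor that recognizes such instances and still separates the $K$ known
classes. Zhang, Zhao, Ma and Zhou~\cite{zhang} showed that unlabeled testing data
allow the one-versus-rest (OVR) risk $R_{LAC}$ to be estimated without bias.
Their main finite-sample result, Theorem~4 of~\cite{zhang}, states that the
resulting kernel method \textsc{Eulac} satisfies, with high probability,
\begin{equation}\label{eq:old}
R_{LAC}(\hat f)-\inf_{f\in\FF}R_{LAC}(f)
\le O\Big(\frac{K+1}{\sqrt{n_l}}+\frac{K+1}{\sqrt{n_u}}\Big),
\end{equation}
where $\FF$ is a kernel ball. The hidden factors involve the radius of the ball,
the Lipschitz constant of the loss and its range. Shu et al.~\cite{shu} extended
the estimator to general multiclass losses and obtained a bound of order
$(K+1)(\theta/\sqrt{n_l}+1/\sqrt{n_u})$, where $\theta$ is the testing mass of
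the known classes.

Two features of the unbiased estimator stand in the way of better bounds. Its
unlabeled part sums $K+1$ binary losses, so its gradient can have norm of order
$\sqrt K$. Its labeled part is linear, with no curvature and no lower bound,
whereas the usual arguments for fast rates use curvature of each example's loss.

In this paper we modify both parts, keeping the problem convex, and transform the
learned scores by a fixed map that preserves their order. Performance is still
measured by $R_{LAC}$ against the same class $\FF$. Our contributions are the
following.
\begin{itemize}
\item[(1)] We construct a \emph{convex corrected risk}, which lies between the OVR
risk of the transformed scores and that of the original scores.
\item[(2)] We replace~\eqref{eq:old} by a bound that contains neither $K$ nor the
Lipschitz constant or range of the loss. For strongly convex losses it follows
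the spectrum of the kernel and reaches the order $\theta/n_l+1/n_u$. We give
versions in expectation and with high probability.
\item[(3)] We prove that these rates are minimax optimal for the square loss, that
$K$ cannot be removed by learners whose scores stay in $\FF$, and that an
exponential constant is unavoidable for the logistic loss.
\end{itemize}

\section{A Corrected Risk Estimator for the LAC Problem}

We first recall the setting of~\cite{zhang} and then introduce the correction.

\subsection{Problem Setup and Class Shift Condition}

\textbf{LAC problem.} The label space is $\mathcal Y=\{1,\dots,K,\ac\}$, where
$\ac$ stands for all augmented classes. We assume the \emph{class shift
condition} of~\cite{zhang},
\[
P_{te}=\theta P_\kc+(1-\theta)P_\ac ,
\]
where $P_\kc$ has labels in $\{1,\dots,K\}$ and $P_\ac$ has label $\ac$. Let $P$ be
the feature marginal of $P_{te}$. The learner observes independent i.i.d.\
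samples $D_L$ from $P_\kc$ and $D_U$ from $P$, of sizes $n_l$ and $n_u$. As
in~\eqref{eq:old}, $\theta$ is known. The condition implies
\begin{equation}\label{eq:dom}
\theta\,\E_\kc[\varphi(x)]\le \E_P[\varphi(x)]
\qquad\text{for all measurable }\varphi\ge0 .
\end{equation}

\textbf{OVR risk.} Let $\psi:\R\to[0,\infty)$ be convex with
$\psi(z)-\psi(-z)=-z$. Examples are the square loss $(1-z)^2/4$, the logistic loss
$\log(1+e^{-z})$ and the double hinge loss $\max\{-z,0,(1-z)/2\}$~\cite{dup}. For
$u\in\R^{K+1}$ put $A(u)=\sum_{k\in\mathcal Y}\psi(-u_k)$. The OVR loss is
$\ell(u,y)=\psi(u_y)+\sum_{k\ne y}\psi(-u_k)=A(u)-u_y$, and
\begin{equation}\label{eq:lac}
R_{LAC}(f)=\E_{P_{te}}[\ell(f(x),y)]
=\theta\,\E_\kc[f_\ac(x)-f_y(x)]+\E_P[A(f(x))-f_\ac(x)] .
\end{equation}

\textbf{Hypothesis set.} Let $\kappa$ be a measurable kernel with
$\kappa(x,x)\le r^2$, separable RKHS $\mathbb F$ and feature map $\Phi$. Write
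$\|f\|^2=\sum_k\|f_k\|_{\mathbb F}^2$. The class in~\eqref{eq:old} is a ball
$\FF=\{f\in\mathbb F^{K+1}:\|f\|\le\Lambda\}$. The \emph{estimation error} of a
score function $g$, not necessarily in $\FF$, is
\[
\Err(g)=R_{LAC}(g)-\inf\nolimits_{f\in\FF}R_{LAC}(f).
\]
Fix a compact symmetric interval $I\supseteq[-\Lambda r,\Lambda r]$ and a number
$\mu\ge0$ such that $\psi(z)-\mu z^2/2$ is convex on $I$. The choice $\mu=0$ is
always allowed, with the convention $1/0=\infty$. The square loss allows
$\mu=1/2$. The logistic loss allows $\mu=e^{-\Lambda r}/4$ on
$I=[-\Lambda r,\Lambda r]$.

\subsection{Convex Corrected Risk Estimator}

The OVR scheme ignores the fact that the $K+1$ class probabilities sum to one.
Scores that violate this constraint can be improved for all labels at once. The
next definition removes part of this avoidable loss from the training objective.

\begin{definition}[Envelope and link]
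For $u\in\R^{K+1}$, the \emph{envelope} of $A$ is
\begin{equation}\label{eq:env}
\Omega(u)=\min_{z\in I^{K+1}}
\Big\{A(z)+\max_k(u_k-z_k)+\frac\mu2\|u-z\|^2\Big\}.
\end{equation}
The \emph{link} $T(u)$ is the minimizer of $A(z)+\max_k(u_k-z_k)$ over
$z\in I^{K+1}$. If there are several, it is the one closest to $u$. We write $Tf$
for $x\mapsto T(f(x))$.
\end{definition}

We use the envelope on unlabeled data and a hinge on labeled data:
\[
\phi_U(u)=\Omega(u)-u_\ac,\qquad \phi_L(u,y)=\max\{u_\ac-u_y,\,-3/\mu\}.
\]
The \emph{corrected risk} is
$\widetilde R(f)=\theta\,\E_\kc[\phi_L(f(x),y)]+\E_P[\phi_U(f(x))]$.

\begin{proposition}\label{prop:sand}
The losses $\phi_L$ and $\phi_U$ are convex in $u$. Under the class shift
condition,
\[
R_{LAC}(Tf)\le\widetilde R(f)\le R_{LAC}(f)\qquad\text{for all }f\in\FF .
\]
Moreover, every index that maximizes $u_k$ also maximizes $T(u)_k$.
\end{proposition}

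\begin{remark}
The hinge increases the labeled loss and the envelope decreases the unlabeled
loss. By~\eqref{eq:dom}, the decrease pays for the increase. The last claim shows
that the link is needed only to report scores. The predicted label remains
$\arg\max_kf_k(x)$ with $f\in\FF$.
\end{remark}

\section{Approach}

\textbf{Kernel-based hypothesis space.} For $\lambda>0$, let $\hat f$ be the unique
minimizer over $\FF$ of
\begin{equation}\label{eq:erm}
\widehat F(f)=\frac{\theta}{n_l}\sum_{(x,y)\in D_L}\phi_L(f(x),y)
+\frac1{n_u}\sum_{x\in D_U}\phi_U(f(x))+\lambda\|f\|^2 .
\end{equation}
The first two terms estimate $\widetilde R(f)$ without bias. By the representer
theorem, \eqref{eq:erm} is a finite-dimensional convex program. For the square
loss with $\mu=1/2$ and $I\supseteq[-1,1]$, everything is explicit. Given
$u\in I^{K+1}$, let $p=(\mathbf 1+u)/2$ and let $q$ be its Euclidean projection
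onto the probability simplex. Then
\[
A(u)=\|p\|^2,\qquad \Omega(u)=\|p\|^2-\tfrac12\|p-q\|^2,\qquad T(u)=2q-\mathbf 1 .
\]

\textbf{Boosting the confidence.} Given $\delta\in(0,1)$, let $m$ be the least odd
integer with $m\ge30\log(13/\delta)$. Form $2m$ disjoint blocks, each with
$\lfloor n_l/(2m)\rfloor$ labeled and $\lfloor n_u/(2m)\rfloor$ unlabeled examples.
Let $\widehat F_j$ be the objective~\eqref{eq:erm} of block $j$, and let $\hat f^i$
minimize $\widehat F_i$ over $\FF$ for $i\le m$. Define $\check f$ as a candidate
$\hat f^i$ with the smallest value of
\begin{equation}\label{eq:mom}
\max_{i'\le m}\ \operatorname*{median}_{m<j\le 2m}
\big[\widehat F_j(\hat f^i)-\widehat F_j(\hat f^{i'})\big].
\end{equation}

\section{Theoretical Analysis}

We state the upper bounds and then the lower bounds. The proofs are in
Appendix~\ref{app}.

\textbf{Finite-sample estimation error bounds.} Let $s_1\ge s_2\ge\cdots$ be the
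eigenvalues of $\Sigma=\E_P[\Phi(x)\otimes\Phi(x)]$, and set
\[
\tau=\frac{\theta}{n_l}+\frac1{n_u},\quad
\tau_0=\frac{\theta^2}{n_l}+\frac1{n_u},\quad
\N(\lambda)=\sum_j\frac{s_j}{\mu s_j+\lambda},\quad
\varepsilon(\lambda)=\min\Big\{\tau\N(\lambda),\frac{\tau_0r^2}{\lambda}\Big\}.
\]
Up to scaling, $\N$ is the effective dimension~\cite{cdv}. None of these
expressions involves $K$.

\begin{theorem}\label{thm:exp}
Under the class shift condition, for all $K,n_l,n_u\ge1$ and $\lambda>0$,
\[
\E\,R_{LAC}(T\hat f)\le
\inf_{f\in\FF}\big\{R_{LAC}(f)+\lambda\|f\|^2\big\}+100\,\varepsilon(\lambda).
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
For a suitable $\lambda$, the expected estimation error of $T\hat f$ is at most
\begin{itemize}
\item[(i)] $20\Lambda r\sqrt{\tau_0}$, for every kernel and every $\mu\ge0$;
\item[(ii)] $101\,d\tau/\mu$, if $\mu>0$ and $\Sigma$ has rank at most $d$, where
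$d\ge1$;
\item[(iii)] $O(\tau^{\alpha/(\alpha+1)})$, if $\mu>0$, $\alpha>1$ and
$s_j\le c_0j^{-\alpha}$ for $j\ge3$;
\item[(iv)] $O(\tau\log^D(1/\tau))$, if $\mu>0$ and
$s_j\le c_0\exp(-c_1j^{1/D})$ for $j\ge3$.
\end{itemize}
In (iii) and (iv), $\tau\to0$ and the constants depend only on $\Lambda$, $\mu$ and
the decay parameters.
\end{corollary}

The Gaussian kernel on a cube in $\R^D$ satisfies the condition in (iv) for every
$P$, with constants independent of $P$~\cite[Theorem~2]{belkin}. Thus the kernel
and the square loss used in the experiments of~\cite{zhang} admit a rate close to
$\theta/n_l+1/n_u$. For the square loss, (ii) is also free of $\Lambda$ and $r$.
The next theorem gives a high-probability guarantee, as in~\eqref{eq:old}.

\begin{theorem}\label{thm:hp}
Suppose in addition that $n_l,n_u\ge2m$ and $\lambda\ge2^{16}m\mu r^2/n_u$. With
probability at least $1-\delta$,
\[
R_{LAC}(T\check f)\le
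\inf_{f\in\FF}\big\{R_{LAC}(f)+\lambda\|f\|^2\big\}+2^{15}m\,\varepsilon(\lambda).
\]
In particular, taking $\mu=0$ and optimizing $\lambda$ gives, with an absolute
constant $C$,
\[
\Err(T\check f)\le C\Lambda r
\Big(\frac{\theta}{\sqrt{n_l}}+\frac1{\sqrt{n_u}}\Big)\sqrt{\log(2/\delta)} .
\]
\end{theorem}

For fixed $\delta$ and $r$, Theorem~\ref{thm:hp} also gives the orders in (iii) and
(iv). In rank $d$ it gives $C(d\tau/\mu+\mu\Lambda^2r^2/n_u)\log(2/\delta)$.

\begin{remark}\label{rem:ext}
The proofs of both oracle inequalities apply to any bounded closed convex class
with values in $I^{K+1}$. For the larger class
$\{\max_k\|f_k\|_{\mathbb F}\le\Lambda\}$, (i) gains a factor $\sqrt{K+1}$ and (ii)
is unchanged. Theorem~\ref{thm:exp} also covers the generalized class shift
condition of~\cite{zhang}, where known class $k$ has a given testing prior
$\theta^k$. If that class has $n_k\ge1$ labeled examples, give each weight
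$\theta^k/n_k$ and replace $\varepsilon(\lambda)$ by
$(\max_k\theta^k/n_k+1/n_u)\N(\lambda)$.
\end{remark}

\textbf{Minimax lower bounds.} Below, a \emph{learner} is any possibly randomized
rule that maps $(D_L,D_U)$ to a score function. It may know $\theta$ and the family
of problems.

\begin{theorem}\label{thm:low}
Let $\psi$ be the square loss, $K\ge1$, $\Lambda>0$ and
$\nu=\min\{\theta,1-\theta\}$. Let $d\ge1$ be an integer with $d\tau\le\nu$. There
are a kernel of rank at most $d+2$ with $\Lambda^2r^2\le4K+d^2\tau/\nu$, and a
finite family of LAC problems with proportion $\theta$ and
$s_3\le d\tau/\Lambda^2$, such that every learner has
$\E\,\Err\ge d\tau/256$ on one of them.
\end{theorem}

This matches (ii) up to an absolute constant, for every $K$ and every ratio
$n_l/n_u$. For fixed $\theta\in(0,1)$ and $\tau\to0$, taking $d$ to be a small
multiple of $\tau^{-1/(\alpha+1)}$ or of $\log^D(1/\tau)$ shows that (iii) and (iv)
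are optimal over their spectral classes. Finally, let $K=1$, $\theta=1/2$ and
$3\le B\le\tau^{-1/2}$. Then $d=\lfloor B/(2\sqrt\tau)\rfloor$ gives
$\Lambda r\le B$ and a lower bound of order $B\sqrt\tau$, which matches (i).

Next we show that a transformation of the scores is necessary. The hypothesis on
$\psi$ below holds for the square, logistic and double hinge losses.

\begin{proposition}\label{prop:proper}
Suppose that $\psi(z)+z/2\le\psi(0)+z^2/4$ for all $z$, and that $\theta\le3/4$.
There are a kernel of rank one and two LAC problems such that every learner with
outputs in $\FF$ has, on one of them,
\[
\E\,\Err\ge2^{-7}\min\Big\{\frac{K+1}{n_u},\ \Lambda r\sqrt{\frac{K+1}{n_u}}\Big\}.
\]
\end{proposition}

For the logistic loss, the factor $1/\mu$ in (ii) is exponential in $\Lambda r$. In
supervised learning, improper learners avoid this factor~\cite{foster}, and
expected error $O((d+\Lambda^2r^2)/n)$ is attainable from $n$ binary labeled
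examples in dimension $d$~\cite{mg}. This is impossible in LAC.

\begin{theorem}\label{thm:log}
Let $\psi$ be the logistic loss, $K=1$, $\theta=1/2$, $\Lambda r\ge3$ and
$n=\min\{n_l,n_u\}$. There are a kernel of rank two and two LAC problems such that
every learner has, on one of them,
\[
\E\,\Err\ge2^{-14}\min\big\{e^{\Lambda r/2}/n,\ 1/\sqrt n\big\}.
\]
\end{theorem}

At $\Lambda r=\log n$, the supervised error is $O(\log^2 n/n)$, while the LAC error
is at least of order $n^{-1/2}$, however large the other sample is.

\textbf{Overview of theoretical results.} For the square loss, Theorem~2
of~\cite{zhang} bounds the excess 0-1 risk of an $\arg\max$ rule of $g$ by
$\sqrt{2(R_{LAC}(g)-R^*_{LAC})}$, where $R^*_{LAC}$ is the infimum over measurable
scores. By Proposition~\ref{prop:sand}, Theorem~\ref{thm:exp} and Jensen's
inequality, the kernel classifier $\arg\max_k\hat f_k$ has expected excess 0-1 risk
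at most
\[
\sqrt2\,\Big(
\underbrace{\lambda\Lambda^2+100\,\varepsilon(\lambda)}_{\text{estimation}}
+\underbrace{\inf\nolimits_{\FF}R_{LAC}-R^*_{LAC}}_{\text{approximation}}
\Big)^{1/2}.
\]
The approximation term is the same as in~\cite{zhang}. For a given radius, it is
now the only term through which the number of classes enters.

\section{Related Work and Discussion}

\textbf{Learning with augmented classes.} The closest works are~\cite{zhang}, from
which we take the model and the identity~\eqref{eq:lac}, and~\cite{shu}. The latter
covers general Lipschitz losses and model classes, while we treat the convex
kernel setting of~\cite{zhang}. Hu et al.~\cite{hu} extend unbiased estimation to
partial labels.

\textbf{Positive and unlabeled data.} The case $K=1$ is two-sample PU
learning~\cite{dup}. The idea of keeping the empirical risk bounded below is due
to Kiryo et al.~\cite{kiryo}. Their correction acts on sample averages and is not
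convex in general. Finite-sample results for the 0-1 loss include~\cite{mbd} and,
with fast rates under a margin condition, \cite{coudray}. For $K=1$ the square
loss is closely related to kernel density ratio estimation. Fast rates are known
there when the RKHS contains the ratio or a risk minimizer, under entropy or source
and capacity conditions~\cite{kanamori,zellinger}. Theorem~\ref{thm:exp} needs no
such condition, no smoothness of $\psi$ and no minimum sample size, and it is
uniform in $K$.

\textbf{Techniques.} For $\mu=0$, the loss $\Omega(u)-u_y$ is a Fenchel--Young loss
up to a constant~\cite{blondel}, and the link for the square loss is a rescaled
sparsemax~\cite{martins}. Cao et al.~\cite{cao} also obtain a loss and a link from
an infimal convolution. Cancelling a squared gradient against the gap between two
losses is an idea of van der Hoeven~\cite{vdh}. Our argument uses
stability~\cite{be} in a data-dependent norm, as in~\cite{kl,gss,ag}. The treatment
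of high-leverage points is inspired by distribution-free least
squares~\cite{fw,mvz}. What we add is the pair of corrected losses and the transfer
of slack between the two samples (Lemma~\ref{lem:cap}), which lets these arguments
work without curvature in the labeled loss. The rule~\eqref{eq:mom} is a
median-of-means comparison~\cite{lm,ll}. The lower bounds use the methods of Le Cam
and Assouad~\cite{tsybakov}. Hazan et al.~\cite{hkl} proved an exponential barrier
for \emph{proper} supervised logistic regression.

\section{Conclusion}

A convex correction of the unbiased LAC risk removes the number of classes from the
estimation error. For the square loss it attains the minimax rate over the standard
spectral classes. Our study is theoretical, and we have not optimized the constants
or the dependence on $\delta$. Like~\eqref{eq:old}, the results take $\theta$ as
given. Estimated proportions and deep models are left for future work.

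\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:sand}}

Let $z(u)$ be the minimizer in~\eqref{eq:env}, with $z(u)=T(u)$ when $\mu=0$. Put
\[
v(u)=u-z(u),\qquad G(u)=\frac\mu2\|v(u)\|^2,\qquad
\ell_0=\min_{z\in I^{K+1}}\ell(z,y).
\]
By symmetry, $\ell_0$ does not depend on $y$. The map $T$ is measurable: it is the
pointwise limit, as $i\to\infty$, of the continuous minimizers obtained by adding
$\|u-z\|^2/i$ to its objective. We write $z,v$ for the values at $u$ and $z',v'$ for
those at $u'$.

\begin{lemma}\label{lem:env}
Let $u,u'\in\R^{K+1}$, $y\in\mathcal Y$ and $\alpha\in[0,1]$.
\begin{itemize}
\item[(a)] We have
\[
\Omega(\alpha u+(1-\alpha)u')\le\alpha\Omega(u)+(1-\alpha)\Omega(u')
-\tfrac\mu2\alpha(1-\alpha)\big(\|z-z'\|^2+\|v-v'\|^2\big).
\]
In particular, $\Omega$ is $(\mu/2)$-strongly convex.
\item[(b)] $\phi_U$ has a subgradient $g$ at $u$ with $\|g\|^2\le4+4\mu G(u)$.
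\item[(c)] If $u\in I^{K+1}$, then $(u_y-u_\ac-3/\mu)_+\le A(u)-\Omega(u)$.
\item[(d)] $\ell(T(u),y)\le\Omega(u)-u_y-G(u)$.
\item[(e)] $\ell_0\le\ell(T(u),y)\le\ell_0+1/\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A_I$ equal $A$ on $I^{K+1}$ and $+\infty$ elsewhere, and let
$M(v)=\max_kv_k+\frac\mu2\|v\|^2$. Both are $\mu$-strongly convex, and
$\Omega(u)=A_I(z)+M(v)$.

(a) Insert $\alpha z+(1-\alpha)z'$ in~\eqref{eq:env}. For the last claim, use
$\|z-z'\|^2+\|v-v'\|^2\ge\|u-u'\|^2/2$.

(b) Subgradients of the maximum are probability vectors. Optimality of $z$
therefore gives a probability vector $q$ with
$p=q+\mu v\in\partial A_I(z)\cap\partial M(v)$. Adding the two subgradient
inequalities gives $\Omega(u')\ge\Omega(u)+\langle p,u'-u\rangle$. Take
$g=q-e_\ac+\mu v$ and use $\|q-e_\ac\|^2\le2$.

(c) The objective in~\eqref{eq:env} is $2\mu$-strongly convex and equals $A(u)$ at
the feasible point $u$. Hence $A(u)-\Omega(u)\ge\mu\|v\|^2\ge0$, which settles the
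case $\mu=0$. Let $\mu>0$. Since $A_I$ is a sum of identical $\mu$-strongly convex
functions of one coordinate each,
\[
\mu|z_y-z_\ac|\le|p_y-p_\ac|\le1+\mu|v_y-v_\ac| .
\]
Thus $u_y-u_\ac\le1/\mu+2\sqrt2\|v\|\le3/\mu+\mu\|v\|^2$.

(d) With $t=T(u)$,
\[
\ell(t,y)+u_y\le A(t)+\max_k(u_k-t_k)\le A(z)+\max_kv_k=\Omega(u)-G(u).
\]

(e) Only the upper bound for $\mu>0$ needs proof. Optimality of $t$ gives a
probability vector $q'\in\partial A_I(t)$. For every $w\in I^{K+1}$,
\[
\ell(w,y)-\ell(t,y)\ge\langle q'-e_y,w-t\rangle+\tfrac\mu2\|w-t\|^2
\ge-\frac{\|q'-e_y\|^2}{2\mu}\ge-\frac1\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sand}]
Convexity is clear for $\phi_L$ and follows from (a) for $\phi_U$. By (c)
and~\eqref{eq:dom},
\[
\widetilde R(f)-R_{LAC}(f)
=\theta\,\E_\kc(f_y-f_\ac-3/\mu)_+-\E_P[A(f)-\Omega(f)]\le0 .
\]
Dropping the hinge and using the class shift condition gives
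$\widetilde R(f)\ge\E_{P_{te}}[\Omega(f)-f_y]$. By (d),
\begin{equation}\label{eq:gap}
R_{LAC}(Tf)\le\widetilde R(f)-\cG(f),\qquad\text{where }\cG(f)=\E_P[G(f(x))]\ge0 .
\end{equation}
Finally, suppose that $u_j\ge u_k$ but $t_j<t_k$, where $t=T(u)$. Swapping $t_j$ and
$t_k$ preserves $A(t)$ and increases neither $\max_i(u_i-t_i)$ nor $\|u-t\|$. This
contradicts the uniqueness of the closest point in the compact convex set of
minimizers.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exp} and Corollary~\ref{cor:rates}}

We first show that the risk of $Tf$ is controlled even by the capped losses
\[
\phi_L^\circ=\min\{\phi_L,\ 1/\mu\},\qquad
\phi_U^\circ=\min\{\phi_U-G,\ \ell_0+5/\mu\}.
\]
We have $\phi_L\ge-3/\mu$ by definition and $\phi_U\ge\ell_0$ by
Lemma~\ref{lem:env}(d,e). Hence
\begin{equation}\label{eq:range}
\sup\phi_L^\circ-\inf\phi_L\le4/\mu,\qquad
\sup\phi_U^\circ-\inf\phi_U\le5/\mu .
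\end{equation}

\begin{lemma}\label{lem:cap}
For $f\in\FF$, we have
$R_{LAC}(Tf)\le\theta\,\E_\kc[\phi_L^\circ(f(x),y)]+\E_P[\phi_U^\circ(f(x))]$.
\end{lemma}

\begin{proof}
For $\mu=0$ this is~\eqref{eq:gap}. Let $\mu>0$ and $t=T(u)$. Define
\[
S(u)=\phi_U(u)-G(u)-\ell(t,\ac),\qquad \xi(u)=\min\{S(u),4/\mu\}.
\]
Both are nonnegative by Lemma~\ref{lem:env}(d). Since
$t_\ac-t_y=\ell(t,y)-\ell(t,\ac)$, parts (d) and (e) give, respectively,
\[
t_\ac-t_y\le u_\ac-u_y+S(u)\le\phi_L(u,y)+S(u),\qquad
t_\ac-t_y\le1/\mu\le\phi_L(u,y)+4/\mu .
\]
Therefore $t_\ac-t_y\le\phi_L^\circ(u,y)+\xi(u)$. The definition of $S$ and part (e)
give $\ell(t,\ac)\le\phi_U^\circ(u)-\xi(u)$. Insert both bounds in~\eqref{eq:lac}.
The remaining term $\theta\,\E_\kc[\xi(f)]-\E_P[\xi(f)]$ is nonpositive
by~\eqref{eq:dom}.
\end{proof}

Put $a=\theta/n_l$, $b=1/n_u$ and $c=\mu b/2$. With $D_U=\{x_1,\dots,x_{n_u}\}$,
define
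\[
H=2\lambda\,\mathrm{Id}+c\sum_{j=2}^{n_u}\Phi(x_j)\otimes\Phi(x_j),\qquad
h(x)=\langle\Phi(x),H^{-1}\Phi(x)\rangle\le\frac{r^2}{2\lambda}.
\]
The operator $H$ is independent of $x_1$ and of $D_L$.

\begin{lemma}\label{lem:lev}
$\E\,\E_P\big[h(x)/(1+ch(x))\big]\le2\N(\lambda)$.
\end{lemma}

\begin{proof}
Let $\widehat\Sigma=b\sum_{j=1}^{n_u}\Phi(x_j)\otimes\Phi(x_j)$. The
Sherman--Morrison formula gives
\[
\frac{h(x_1)}{1+ch(x_1)}
=\big\langle\Phi(x_1),(\tfrac\mu2\widehat\Sigma+2\lambda)^{-1}\Phi(x_1)\big\rangle .
\]
By exchangeability, its expectation is $\E\operatorname{tr}\varphi(\widehat\Sigma)$,
where $\varphi(s)=s/(\mu s/2+2\lambda)$ is concave. Let $(e_j)$ be an orthonormal
eigenbasis of $\Sigma$. Jensen's inequality, applied to the spectral measure of
$\widehat\Sigma$ and then to the sample, gives
$\E\langle e_j,\varphi(\widehat\Sigma)e_j\rangle\le\varphi(\langle e_j,\Sigma e_j\rangle)$.
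Sum over $j$ and use $\varphi(s)\le2s/(\mu s+\lambda)$.
\end{proof}

Let $\zeta$ be the first example of either $D_L$ or $D_U$. Replace it by an
independent copy $\zeta'$, and let $\hat f'$ be the new minimizer. Write $x,x'$ for
the two feature vectors, $\phi(f;\zeta)$ for the corrected loss of $f$ on $\zeta$,
and
\[
\Gamma=\phi(\hat f;\zeta')-\phi(\hat f';\zeta')+\phi(\hat f';\zeta)-\phi(\hat f;\zeta).
\]
The subscripts $L$ and $U$ distinguish the two cases. In each case put
$\bar h=h(x)+h(x')$ and $\bar G=G(\hat f(x'))+G(\hat f'(x))$.

\begin{lemma}\label{lem:stab}
$\Gamma_L\le4a\bar h$ and $\Gamma_U\le b\bar h\,(8+4\mu\bar G)$.
\end{lemma}

\begin{proof}
Let $\|f\|_H^2=\sum_k\langle f_k,Hf_k\rangle$ and $\Delta=\hat f-\hat f'$. Both
objectives contain the regularizer and the unlabeled terms with $j\ge2$, and their
other terms are convex. By Lemma~\ref{lem:env}(a), both are $1$-strongly convex in
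$\|\cdot\|_H$. Adding their optimality inequalities gives
$\|\Delta\|_H^2\le w\Gamma$, where $w\in\{a,b\}$ is the weight of $\zeta$.

Cauchy--Schwarz in each coordinate gives $\|\Delta(x)\|^2\le h(x)\|\Delta\|_H^2$,
and likewise at $x'$. Let $g'$ and $g$ be subgradients of the respective losses at
$\hat f(x')$ and $\hat f'(x)$. Then
\[
\Gamma\le\big(\|g'\|\sqrt{h(x')}+\|g\|\sqrt{h(x)}\big)\sqrt{w\Gamma},
\qquad\text{so}\qquad \Gamma\le w\bar h\,(\|g\|^2+\|g'\|^2).
\]
Now use that $\phi_L$ is $\sqrt2$-Lipschitz, and Lemma~\ref{lem:env}(b) for
$\phi_U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Define $\Gamma^\circ$ by replacing $\phi$ with $\phi^\circ$ in the two terms of
$\Gamma$ that carry a plus sign. Lemma~\ref{lem:stab} and~\eqref{eq:range} give
\[
\Gamma_L^\circ\le\min\{4a\bar h,\ 8/\mu\},\qquad
\Gamma_U^\circ\le\min\{8b\bar h+(4\mu b\bar h-1)\bar G,\ 10/\mu\}.
\]
If $4\mu b\bar h\le1$, the term with $\bar G$ is nonpositive. Otherwise
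$10/\mu<40b\bar h$. In both cases $\Gamma_U^\circ\le\min\{40b\bar h,10/\mu\}$.

The estimator is symmetric within each sample. Thus each plus term of
$\Gamma^\circ$ has the expectation of the capped loss of $\hat f$ on a fresh example,
and each subtracted term has the expectation of its average training loss on that
sample. By Lemma~\ref{lem:cap} and subadditivity of the truncations,
\begin{align*}
\E\,R_{LAC}(T\hat f)-\E\,\widehat F(\hat f)
&\le\tfrac\theta2\E\,\Gamma_L^\circ+\tfrac12\E\,\Gamma_U^\circ\\
&\le\theta\,\E\,\E_\kc\min\{4ah,8/\mu\}+\E\,\E_P\min\{40bh,10/\mu\}.
\end{align*}
Since $h\le r^2/(2\lambda)$, this is at most $(2\theta a+20b)r^2/\lambda$. Also,
multiplying out by $1+ch$ shows that
\[
\min\{4ah,8/\mu\}\le\frac{(4a+4b)h}{1+ch},\qquad
\min\{40bh,10/\mu\}\le\frac{45bh}{1+ch}.
\]
By~\eqref{eq:dom} and Lemma~\ref{lem:lev}, the same quantity is at most
$(8a+98b)\N(\lambda)$. It is therefore at most $100\,\varepsilon(\lambda)$. Finally,
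for every $f\in\FF$, Proposition~\ref{prop:sand} gives
$\E\,\widehat F(\hat f)\le\E\,\widehat F(f)\le R_{LAC}(f)+\lambda\|f\|^2$.
\end{proof}

For the prior shift in Remark~\ref{rem:ext}, let $P_k$ be the law of class $k$.
Then~\eqref{eq:dom} and~\eqref{eq:lac} hold with $\sum_k\theta^kP_k$ in place of
$\theta P_\kc$. Perform the labeled replacement once per class and bound each weight
by $a=\max_k\theta^k/n_k$. The rest of the proof is unchanged.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The error is at most $\lambda\Lambda^2+100\,\varepsilon(\lambda)$. For (i), take
$\lambda=10r\sqrt{\tau_0}/\Lambda$. For the other cases, use
$\N(\lambda)\le J/\mu+\lambda^{-1}\sum_{j>J}s_j$. In (ii), take $J=d$ and
$\lambda=d\tau/(\mu\Lambda^2)$. In (iii), take $\lambda=\tau^{\alpha/(\alpha+1)}$ and
$J=2+\lceil\lambda^{-1/\alpha}\rceil$, so that the tail sum is $O(\lambda J)$. In
(iv), take $\lambda=\tau$ and $J=2+\lceil(2c_1^{-1}\log(1/\tau))^D\rceil$, so that the
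tail sum is $O(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}

The error of $T\hat f$ can be negative, so Markov's inequality does not apply to it.
We work instead with $F(f)=\widetilde R(f)+\lambda\|f\|^2$, its minimizer $f_\lambda$
over $\FF$, and the excess $\cE(f)=F(f)-F(f_\lambda)\ge0$. In this proof, $a,b,c,h$
and $\varepsilon$ refer to a single block. Thus
$\varepsilon\le4m\,\varepsilon(\lambda)$, and the hypothesis gives
$\gamma:=\mu r^2b/\lambda\le2^{-14}$. Put
\[
\cG_\lambda=\cG(f_\lambda),\qquad\rho=256(\varepsilon+\gamma\cG_\lambda).
\]

\textbf{Step 1: growth of $F$.} Fix $f\in\FF$ and let $\Delta=f-f_\lambda$. Apply
Lemma~\ref{lem:env}(a) to $F(f_\lambda)\le F(\alpha f+(1-\alpha)f_\lambda)$, divide
by $\alpha$ and let $\alpha\downarrow0$. This gives
\[
\cE(f)\ge\tfrac\mu2\E_P\big[\|z(f)-z(f_\lambda)\|^2+\|v(f)-v(f_\lambda)\|^2\big]
+\lambda\|\Delta\|^2 .
\]
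The term in $v$ yields
\begin{equation}\label{eq:GG}
\cG(f)\le2\cG_\lambda+2\cE(f),\qquad\cG_\lambda\le2\cG(f)+2\cE(f).
\end{equation}
We also get $4\cE(f)\ge\sum_k\langle\Delta_k,(\mu\Sigma+\lambda)\Delta_k\rangle$ and
$\cE(f)\ge\lambda\|\Delta\|^2$. Since $\Sigma\preceq\N(\lambda)(\mu\Sigma+\lambda)$,
\begin{equation}\label{eq:DD}
\E_P\|\Delta(x)\|^2\le4\N(\lambda)\cE(f),\qquad
\sup\nolimits_x\|\Delta(x)\|^2\le r^2\cE(f)/\lambda .
\end{equation}
Combining~\eqref{eq:gap} with~\eqref{eq:GG},
\begin{equation}\label{eq:back}
R_{LAC}(Tf)\le F(f_\lambda)+2\cE(f)-\cG_\lambda/2 .
\end{equation}

\textbf{Step 2: some candidate is good.} Since $ch\le\gamma/4\le1$,
Lemma~\ref{lem:lev} gives $\E\,\E_Ph\le4\N(\lambda)$. Also $\mu b\bar h\le\gamma$. By
Lemma~\ref{lem:stab}, \eqref{eq:dom} and~\eqref{eq:GG},
\begin{align*}
\E\,\cE(\hat f^i)&\le\E\big[F(\hat f^i)-\widehat F_i(\hat f^i)\big]
=\tfrac\theta2\E\,\Gamma_L+\tfrac12\E\,\Gamma_U\\
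&\le4a\theta\,\E\,\E_\kc h+8b\,\E\,\E_Ph+4\gamma\,\E\,\cG(\hat f^i)
\le32\varepsilon+8\gamma\cG_\lambda+8\gamma\,\E\,\cE(\hat f^i).
\end{align*}
As $\cE$ is bounded on $\FF$, we may rearrange to get $\E\,\cE(\hat f^i)\le\rho/4$. By
Markov's inequality and independence, with probability at least $1-4^{-m}$ some index
$i_*$ has $\cE(\hat f^{i_*})\le\rho$.

\textbf{Step 3: one validation block.} For fixed $f\in\FF$, the variable
$W_j(f)=\widehat F_j(f)-\widehat F_j(f_\lambda)$ has mean $\cE=\cE(f)$. The increment
of a convex function between two points is bounded by their distance times the
larger norm of subgradients at those points. Hence Lemma~\ref{lem:env}(b),
\eqref{eq:dom}, \eqref{eq:GG} and~\eqref{eq:DD} give
\begin{align*}
\operatorname{Var}W_j(f)
&\le2a\theta\,\E_\kc\|\Delta(x)\|^2
+b\,\E_P\big[(4+4\mu G(f)+4\mu G(f_\lambda))\|\Delta(x)\|^2\big]\\
&\le16\varepsilon\cE+4\gamma\cE(3\cG_\lambda+2\cE)
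\le\frac{\rho\cE}{16}+\frac{\cE^2}{64}\le\frac{(\cE/2+\rho)^2}{16}.
\end{align*}
Call block $j$ \emph{good} for $f$ if $|W_j(f)-\cE|\le\cE/2+\rho$. By Chebyshev's
inequality, this has probability at least $15/16$.

\textbf{Step 4: selection.} Condition on the first $m$ blocks. By Hoeffding's
inequality and a union bound, with probability at least $1-me^{-9m/128}$ every
candidate has more than $3m/4$ good validation blocks. Any two candidates then share
more than $m/2$ good blocks. With $\cE_i=\cE(\hat f^i)$, the median
in~\eqref{eq:mom} therefore lies in
\[
\big[\tfrac12\cE_i-\tfrac32\cE_{i'}-2\rho,\ \ \tfrac32\cE_i-\tfrac12\cE_{i'}+2\rho\big].
\]
So~\eqref{eq:mom} is at most $7\rho/2$ at $i_*$, and at least
$\cE(\check f)/2-7\rho/2$ at the selected index. It follows that
$\cE(\check f)\le14\rho$. By~\eqref{eq:back},
\[
R_{LAC}(T\check f)\le F(f_\lambda)+7168\,\varepsilon+(7168\gamma-\tfrac12)\cG_\lambda
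\le F(f_\lambda)+2^{15}m\,\varepsilon(\lambda).
\]
Proposition~\ref{prop:sand} gives $F(f_\lambda)\le R_{LAC}(f)+\lambda\|f\|^2$ for all
$f\in\FF$. The total failure probability is at most
$4^{-m}+me^{-m/15}\le13e^{-m/30}\le\delta$. For the last claim of the theorem, take
$\mu=0$ and $\lambda=r\sqrt{2^{15}m\tau_0}/\Lambda$. \qed

\subsection{Proofs of the Lower Bounds}

We use the following form of Le Cam's argument.

\begin{lemma}\label{lem:two}
Suppose the laws of $(D_L,D_U)$ under two problems have KL divergence at most $1/2$.
Let $L_0,L_1\ge0$ be functions of the learner's output with $L_0+L_1\ge\chi$ for a
constant $\chi$. Then $\E_0L_0+\E_1L_1\ge\chi/2$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$.
Integrate $L_0+L_1$ against it.
\end{proof}

Let $\mathrm{kl}$ denote the Bernoulli divergence. For $0\le\beta\le1/2$ we have
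$\mathrm{kl}(\frac{1+\beta}2,\frac{1-\beta}2)=\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Set $\beta^2=d\tau/(16\nu)\le1/16$. The feature space consists of the points
$(j,\sigma)$ with $0\le j\le d$ and $\sigma=\pm1$. With an orthonormal basis
$e_0,\dots,e_{d+1}$, define
\[
\Lambda\Phi(0,\sigma)=2\sigma e_0+2\sqrt{K-1}\,e_{d+1},\qquad
\Lambda\Phi(j,\sigma)=4\beta\sqrt d\,\sigma e_j+2\sqrt{K-1}\,e_{d+1}\quad(j\ge1).
\]
The rank is at most $d+2$, and $\Lambda^2\|\Phi\|^2\le4K+d^2\tau/\nu$.

\emph{The problems.} They are indexed by $\omega\in\{\pm1\}^d$. Only the labels $1$
and $\ac$ occur, and the conditional probability of label $1$ is
\[
\eta(0,\sigma)=\frac{1+\sigma}2,\qquad
\eta(j,\sigma)=\frac{1+\sigma\omega_j\beta}2\quad(j\ge1).
\]
For $j\ge1$ put
\[
P(j,\sigma)=\begin{cases}
\nu/(2d)&\text{if }\theta/n_l\ge1/n_u\quad\text{(case A)},\\
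\nu(1-\sigma\omega_j\beta)/(2d)&\text{otherwise}\quad\text{(case B)}.
\end{cases}
\]
On these points, label $1$ has total mass $\vartheta=\nu/2$ in case A and
$\vartheta=\nu(1-\beta^2)/2$ in case B. Set $P(0,+1)=\theta-\vartheta$ and
$P(0,-1)=1-\nu-\theta+\vartheta$, both nonnegative. Label $1$ then has mass $\theta$,
and conditioning on the label defines $P_\kc$ and $P_\ac$. The block of
$\E_P[\Phi\Phi^\top]$ on $e_1,\dots,e_d$ is $d\tau/\Lambda^2$ times the identity.
Cauchy interlacing gives $s_3\le d\tau/\Lambda^2$.

\emph{The optimal scores.} They are $f^\omega_1=2\eta-1=-f^\omega_\ac$ and
$f^\omega_k=-1$ for $2\le k\le K$. The function $f_1^\omega$ has weight vector
$\frac\Lambda2e_0+\frac{\Lambda}{4\sqrt d}\sum_{j=1}^d\omega_je_j$. Each constant
score has squared norm at most $\Lambda^2/(4(K-1))$. Hence
$\|f^\omega\|^2\le(\frac12+\frac18+\frac14)\Lambda^2$, so $f^\omega\in\FF$. For any
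score function $g$,
\begin{equation}\label{eq:ass}
\Err(g)=\frac14\E_P\|g-f^\omega\|^2
\ge\sum_{j=1}^d\frac{\nu}{16d}\|g(j,+1)-f^\omega(j,+1)\|^2 .
\end{equation}

\emph{Testing.} Flip one sign $\omega_j$. In case A, $P$ is unchanged and
$\theta/n_l\ge\tau/2$, so the divergence between the sample laws is at most
$n_l\frac{\nu}{2\theta d}4\beta^2\le1/4$. In case B, $P_\kc$ is unchanged and
$1/n_u\ge\tau/2$, so it is at most $n_u\frac\nu d4\beta^2\le1/2$. The two values of
$f^\omega(j,+1)$ are at squared distance $8\beta^2$. Thus the two $j$-th summands
in~\eqref{eq:ass} add up to at least $\nu\beta^2/(4d)$. By Lemma~\ref{lem:two}, each
summand has expectation at least $\nu\beta^2/(16d)$ on average over $\omega$. The sum
over $j$ is $\nu\beta^2/16=d\tau/256$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
Take $x\in\{\pm1\}$ and $\Phi(x)=rx$. Then $\FF$ consists of the maps $x\mapsto xw$
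with $w\in\R^{K+1}$ and $\|w\|\le\Lambda r$. Under $P_\kc$, let $x$ be uniform and
independent of $y$. For $\omega=\pm1$, let $P(x)=(1+\omega\beta x)/2$ with
$\beta=1/(4\sqrt{n_u})$. Since $P(x)\ge3/8\ge\theta/2$, this determines a valid
$P_\ac$. The divergence between the sample laws is at most $4n_u\beta^2=1/4$.

The function $\psi_e(z)=\psi(z)+z/2$ is even and convex, so it is minimized at $0$.
With $\sigma=(1,\dots,1,-1)$, equation~\eqref{eq:lac} becomes
\[
R_\omega(w)=\sum_k\psi_e(w_k)+\frac{\omega\beta}2\langle\sigma,w\rangle .
\]
Hence $R_+(w)+R_-(w)\ge2(K+1)\psi(0)$. Let $t=\min\{\beta,\Lambda r/\sqrt{K+1}\}$.
The feasible vector $-\omega t\sigma$ has risk at most
\[
(K+1)\big(\psi(0)+t^2/4-\beta t/2\big)\le(K+1)\big(\psi(0)-\beta t/4\big).
\]
The two estimation errors of any element of $\FF$ are therefore nonnegative and sum
to at least $(K+1)\beta t/2$. By Lemma~\ref{lem:two}, one of them has expectation at
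least $(K+1)\beta t/8$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take $x\in\{1,2\}$ and $\kappa(x,x')=r^2\mathbf 1\{x=x'\}$. For $\xi\in(0,1/2]$, give
label $\ac$ the joint masses $(\xi/4,(2-\xi)/4)$ at the two points. Give label $1$
the masses $((1-\xi)/4,(1+\xi)/4)$ if $n_l\le n_u$, and $(1/4,1/4)$ otherwise. In both
cases $\theta=1/2$. We use the two values
\[
\xi_0=e^{-\Lambda r/2}\le\tfrac14,\qquad
\xi_1=\xi_0+\beta\le\tfrac12,\qquad\text{where }\beta=\frac1{4\sqrt n}.
\]

The optimal score $f^*_1=-f^*_\ac$ is the logarithm of the ratio of the two masses.
At both points this ratio lies in $[1/2,1/\xi]$, so $|f_1^*(x)|\le\Lambda r/2$. Hence
$\|f^*\|^2=2(f_1^*(1)^2+f_1^*(2)^2)/r^2\le\Lambda^2$ and $f^*\in\FF$.

In the first case $P$ does not depend on $\xi$, and in the second $P_\kc$ does not.
The remaining sample consists of $n$ Bernoulli variables. Their parameters under the
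two problems lie in $[1/4,1/2]$ and differ by at most $\beta/2$. Since
$\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence is at most $4n\beta^2/3=1/12$.

Let $p_i$ be the conditional probability of $\ac$ at $x=1$ under $\xi_i$. It equals
$\xi_i$ in the first case and $\xi_i/(1+\xi_i)$ in the second. Thus
$p_1-p_0\ge\beta/2$ and $p_1\le\xi_1$. For a score function $g$, put
$q=1/(1+e^{-g_\ac(1)})$. The excess logistic risk is a $P$-weighted sum of Bernoulli
divergences, one for each point and label, and $P(1)\ge1/4$. Under problem $i$,
\[
\Err(g)\ge\tfrac14\mathrm{kl}(p_i,q)\ge\tfrac14(\sqrt{p_i}-\sqrt q)^2=:L_i .
\]
Moreover,
\[
L_0+L_1\ge\frac{(\sqrt{p_1}-\sqrt{p_0})^2}8\ge\frac{(p_1-p_0)^2}{32p_1}
\ge\frac{\beta^2}{128\xi_1}.
\]
By Lemma~\ref{lem:two}, one of the expected errors is at least $\beta^2/(512\xi_1)$.
The claim follows from $\xi_1\le2\max\{\xi_0,\beta\}$.
\end{proof}

\end{document}
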